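\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Adaptive Disclosure in Large Sequential Contests\\ with Failures and Private Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a contest in which $n$ players take turns, each chooses an effort that may fail at a cost, and the highest successful effort wins. The failure probability is a power of effort. Each player's maximum effort and positive failure cost are private, and are drawn independently across players from a density on a rectangle. The organizer controls only when results are published. Let $\bar x$ be the largest effort that any type would attempt if success guaranteed the prize. We prove three results, stated first for densities bounded above and below. First, under every publication schedule fixed in advance and every Markov equilibrium, the expected winning effort stays a constant below $\bar x$, however large $n$ is. Second, an adaptive policy reduces this shortfall to $O(n^{-1/2})$ in every equilibrium. It lets a player who meets a posted standard request that the last players move without seeing one another's results. No contest with the same prizes, voluntary attempts, and no compensation for failure has a better rate, and a version that needs no knowledge of the density loses only a factor $\log^2 n$. Finally, suppose instead that the fraction of types within distance $u$ of the best type has order $u^\alpha$. Then the optimal shortfall has order $n^{-1/\alpha}$ for $\alpha>1$, while for $\alpha<1$ no adaptive choice of publication times makes it vanish.
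\end{abstract}

\section{Introduction}\label{sec:introduction}
A \textit{sequential contest with failures} is a competition, such as a time trial, in which players perform in turn and a more ambitious performance is more likely to end in a costly accident. Pannunzio, Shaffer, Shaver, and Sundaram~\cite{Pannunzio2026} solved such a contest for two players with known abilities and failure costs. They showed that the follower matches the leader up to a threshold effort and folds beyond it. They proposed two directions for further study: more players, and private information about abilities and costs. Taking both steps raises a basic question. A large field almost certainly contains someone who is willing to perform near the highest possible threshold. Can the contest draw that performance out?

Earlier work on contests with risky attempts concentrates on winning probabilities. Gerchak and Henig~\cite{Gerchak1986} showed that later players are favored when each player selects the difficulty of a task. Henig and O'Neill~\cite{Henig1992} compared several information structures and suggested concealing outcomes to improve fairness.

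The effect of information on performance has mainly been studied in contests without failures. Hinnosaar~\cite{Hinnosaar2024} considers disclosure times that are fixed in advance, and shows for Tullock and related contests that full transparency maximizes total effort. Other objectives, including the highest effort, are treated in~\cite{Hinnosaar2019}. The models closest to ours are the sequential all-pay auctions with private abilities of Segev and Sela~\cite{Segev2014} and of Deng, Fu, Wu, and Zhu~\cite{Deng2024}. In the latter, groups of players move in successive periods. In both, what each player gets to observe is set before play begins. For simultaneous all-pay contests, Chawla, Hartline, and Sivan~\cite{Chawla2019} quantify the effort wasted on losers. With uniform abilities, even the best symmetric contest yields a highest effort that tends to only half of the top value. Feedback that depends on the history of play is designed, together with the allocation of the prize, in~\cite{Halac2017,Ely2023}, where agents work over time to obtain a success. These works do not say whether the timing of disclosure alone can bring a contest among privately informed players to its highest feasible performance.

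In this paper, we answer this question for the failure model of~\cite{Pannunzio2026} with independent, identically distributed private types. The prizes, the order of play, and the rule for winning are never changed. We assume that the fraction of types within distance $u$ of the best type has order $u^\alpha$, so that $\alpha=2$ for a density bounded above and below. We measure a contest by its \emph{shortfall}, the expected gap between the best type's threshold and the winning effort. Our contributions are the following.
\begin{enumerate}
\item Every fixed disclosure schedule has a shortfall bounded away from zero in every Markov equilibrium, uniformly in $n$. This covers all equilibria of the fully sequential and the simultaneous contest.
\item For $\alpha>1$, we give an adaptive policy that has an equilibrium and has shortfall $O(n^{-1/\alpha})$ in every equilibrium. The policy uses a costless public request from the players. The rate is optimal among all contests with the same prizes, voluntary attempts, and no compensation for failure. A variant makes the shortfall vanish without knowledge of the type distribution.
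\item For $\alpha<1$, no adaptive choice of disclosure times makes the shortfall vanish in any equilibrium. Thus $\alpha=1$ is the critical exponent.
\end{enumerate}
Section~\ref{sec:formulation} sets up the model. Section~\ref{sec:disclosure} analyzes fixed schedules and the adaptive policy. Section~\ref{sec:distribution} examines the role of the type distribution, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Players move once each, in the order $n,n-1,\dots,1$, so Player $k$ has $k-1$ followers. Each chooses an effort $x\ge0$, which succeeds or fails. Choosing $x=0$ is called \emph{folding} and never fails. The highest successful effort wins, with ties going to the later player in the order. The winner receives $W_1$ and the others receive $W_2<W_1$. We normalize $W_1=1$ and $W_2=0$. The \emph{record} is the highest successful effort so far, or $0$ if there is none. We write $Y$ for the final record.

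\subsection{Failure Function and Types}
A player's private type is $\theta=(m,c)$, where $m$ is their maximum effort and $c$ is their failure cost. As in~\cite{Pannunzio2026}, effort $x$ fails with probability
\[
f_m(x)=\min\{1,(x/m)^r\},
\]
independently across players, where $r\ge1$ is common to all. If a success at $x$ wins with probability $q$, the expected utility is
\[
U_\theta(x,q)=(1-f_m(x))q-cf_m(x).
\]
For $x<m$ this equals $(1-f_m(x))(q-B_\theta(x))$, where
\[
B_\theta(x)\triangleq\frac{cx^r}{m^r-x^r}
\]
is the break-even winning probability. We set $B_\theta(x)=\infty$ for $x\ge m$. The solution of $B_\theta(x)=1$ is $\tau(\theta)=m(1+c)^{-1/r}$, the threshold effort of~\cite[Theorem 1]{Pannunzio2026}.

Types are drawn independently from a distribution $\mu$ that has a density on $[m_-,m_+]\times[c_-,c_+]$, where $m_->0$ and $c_->0$. The best type is $\theta^*=(m_+,c_-)$. Define
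\begin{gather*}
\bar x\triangleq\tau(\theta^*),\qquad B\triangleq B_{\theta^*},\qquad s\triangleq\frac{c_-}{1+c_-},\\
d(\theta)\triangleq(m_+-m)+(c-c_-).
\end{gather*}
Throughout, $\gamma$ and $C$ denote positive constants that depend only on $r$, the rectangle, and $\mu$. Their values may change between occurrences. We assume that for some $\alpha>0$,
\begin{equation}\label{eqn:tail}
\gamma u^\alpha\le\mu\{d(\theta)\le u\}\le Cu^\alpha,\qquad 0<u\le1.
\end{equation}
The \emph{shortfall} is $E[\bar x-Y]$.

\subsection{Disclosure Policies}
The players move in consecutive \emph{blocks}. Members of a block know its size and everything that happened in earlier blocks, but they do not observe one another. When the block ends, its efforts and outcomes are published. A player may attach to their effort a costless one-bit \emph{request}, which is published with it.

The organizer commits to a \emph{policy}, which gives the size of the next block as a function of the public history. A \emph{fixed schedule} is a policy whose block sizes do not depend on the history, as in~\cite{Hinnosaar2024,Deng2024}. Blocks of size one give the \emph{fully sequential} contest, and a single block gives the \emph{simultaneous} contest.

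An \emph{equilibrium} is a profile of measurable, possibly mixed, strategies such that after every public history, almost every type of each player in the current block best responds. Beliefs about current and future players are given by $\mu$, and the types of past players do not affect utilities. An equilibrium of a fixed schedule is \emph{Markov} if each player's strategy depends on the history only through the record. We never assume symmetry.

\subsection{Margins}
Efforts above $\bar x$ give every type negative utility and are never chosen. An \emph{attempt} is an action with effort $x\in(0,\bar x]$. If it wins with probability $q$ upon success, its \emph{margin} is
\[
q/B(x)-1.
\]
The margin does not depend on the type of the player making the attempt.

\begin{lemma}\label{lma:basic}
Consider a player who best responds, and let $v\ge0$.
\begin{enumerate}
\item[(a)] An attempt with nonnegative utility for type $\theta$ has effort at most $\tau(\theta)$, success probability at least $s$, and margin at least $\gamma d(\theta)$.
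\item[(b)] The probability that the player makes an attempt with margin at most $v$ is at most $Cv^\alpha$.
\item[(c)] If folding pays $0$ and some attempt has margin at least $v>0$, the player makes a successful attempt at or above the record with probability at least $\gamma\min\{v,1\}^\alpha$.
\item[(d)] An attempt with margin at most $v$ pays at most $v$. If $v\le1$, an attempt with effort at least $\bar x/2$ and margin at least $v$ pays at least $\gamma v$ to every type with $d(\theta)\le\gamma v$.
\item[(e)] For $0\le u\le\bar x/2$, we have $\gamma u\le1-B(\bar x-u)\le Cu$, and every attempt with effort at least $\bar x-u$ has margin at most $Cu$.
\item[(f)] If $X\subset[0,\bar x]$ is compact and contains $0$, and $q:X\to[0,1]$ is continuous, then $U_\theta(x,q(x))$ has a unique maximizer on $X$ for almost every $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in(0,\bar x]$ with $x<m$,
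\[
\frac{B_\theta(x)}{B(x)}=\frac{c}{c_-}\left(1+\frac{m_+^r-m^r}{m^r-x^r}\right).
\]
This ratio is at least $1+\gamma d(\theta)$. When $d(\theta)$ is small, $m^r-\bar x^r$ is bounded away from zero, so the ratio is also at most $1+Cd(\theta)$.

Nonnegative utility means $B_\theta(x)\le q\le1$. This gives (a), because $1-f_m(\tau(\theta))=c/(1+c)\ge s$. Part (b) follows from (a) and~\eqref{eqn:tail}.

Types with $d(\theta)\le\gamma\min\{v,1\}$ have $B_\theta\le(1+v/2)B$. For them, a margin of at least $v$ gives $q-B_\theta(x)\ge vB(x)/2$. Together with (a) and~\eqref{eqn:tail}, this proves (c) and the second claim in (d). The first claim in (d) holds because $U_\theta(x,q)\le\max\{0,q-B(x)\}$ and $B(x)\le1$. Part (e) holds because $B$ is strictly increasing, $B(\bar x)=1$, and $0<B'(\bar x)<\infty$.

For (f), fix $m$. The maximal utility is convex in $c$, and each maximizer $x$ supplies the subgradient $-f_m(x)$. Maximizers lie in $[0,m)$, where $f_m$ is injective. Two maximizers therefore give a kink, which happens for only countably many $c$. The claim follows since $\mu$ has a density.
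\end{proof}

The following bound is our benchmark. It applies to every policy, and also to an organizer who knows all the types and may change the order of play and the rule for winning.

\begin{proposition}\label{prop:benchmark}
Consider any contest in which each player makes at most one attempt and may fold instead. Suppose that folding pays at least $0$, success pays at most $1$, and failure pays $-c$. Then every equilibrium has $E[\bar x-Y]\ge\gamma n^{-1/\alpha}$.
\end{proposition}
\begin{proof}
No player exceeds their own threshold. Applying Lemma~\ref{lma:basic}(a) and (e) with $q=1$ gives
\begin{equation}\label{eqn:thresholds}
\mu\{\tau(\theta)\ge\bar x-u\}\le Cu^\alpha,\qquad u\le\bar x/2.
\end{equation}
If $u$ is a small constant times $n^{-1/\alpha}$, all $n$ thresholds are therefore below $\bar x-u$ with probability at least $1/2$.
\end{proof}

\section{Performance under each Kind of Policy}\label{sec:disclosure}

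\subsection{Fixed Schedule Analysis}
We begin with an observation about a single block. Fix a policy, an equilibrium, a history, and a level $y>0$. Let $p_i$ be the probability that member $i$ of the current block succeeds at an effort of at least $y$. Let $G_i(x)$ be the probability that no other member outranks a success of $i$ at $x$. Then $G_i$ is nondecreasing and $G_i(y)\ge\prod_{j\ne i}(1-p_j)$.

\begin{lemma}\label{lma:block}
(a) If some $p_j>0$, there are a member $i$ and efforts $x_1,x_2,\ldots\ge y$, each optimal for some type of $i$, such that $G_i(x_l)\to\prod_{j\ne i}(1-p_j)$.

(b) Let $v\ge0$. Suppose that for every member $i$, a success at any $x\in[y,\bar x]$ wins with probability at most $(1+v)B(x)G_i(x)$. Then $p_i\le Cv^\alpha$ for all $i$, and
\[
1-\textstyle\prod_j(1-p_j)\le v+Cv^\alpha.
\]
\end{lemma}
\begin{proof}
Let $\nu_j$ be the distribution of $j$'s successful effort restricted to $[y,\bar x]$, which has mass $p_j$. Let $x_0$ be the lowest point in the union of their supports. If some $\nu_j$ has an atom at $x_0$, let $i$ be the earliest such player in the order, and take every $x_l=x_0$. Almost surely, any other success of at least $y$ then outranks $i$. If there is no such atom, choose $i$ with $x_0$ in the support of $\nu_i$, and take optimal efforts $x_l\downarrow x_0$. This proves (a).

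In (b), the bound on $p_i$ is Lemma~\ref{lma:basic}(b). Optimal attempts have nonnegative margin, so $G_i(x_l)\ge1/(1+v)\ge1-v$. By (a), $\prod_j(1-p_j)\ge1-v-p_i$ for some $i$.
\end{proof}

\begin{theorem}\label{thrm:fixed}
Let $\alpha\ge1$. For every $n$, every fixed schedule, and every Markov equilibrium,
\[
P(Y\ge\bar x-u)\le Cu\qquad\text{for all }u>0.
\]
In particular, $E[\bar x-Y]\ge\gamma$.
\end{theorem}
\begin{proof}
It suffices to treat small $u$. Put $y=\bar x-u$ and number the blocks from the end. Let $R_j(x)$ be the probability that nobody in the last $j$ blocks succeeds at $x$ or above, given that these blocks begin with record $x$. Set $R_0=1$ and
\[
v_j\triangleq\max\Big\{0,\ \sup_{y\le x\le\bar x}R_j(x)/B(x)-1\Big\}.
\]
By Lemma~\ref{lma:basic}(e), $v_j\le v_0\le Cu\le1$. Let block $j+1$ have $\ell$ members, and put $e_j=\min\{v_j,\ell v_j^\alpha\}$.

A member $i$ of this block who succeeds at $x$ wins with probability at most $G_i(x)R_j(x)$. We apply both bounds in Lemma~\ref{lma:block}(b) and use $\alpha\ge1$. Whatever record the block inherits, it produces a success of at least $y$ with probability at most $Ce_j$.

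We claim that
\begin{equation}\label{eqn:drop}
v_{j+1}\le v_j-\gamma e_j.
\end{equation}
Fix $x\in[y,\bar x]$ and let $w=R_{j+1}(x)/B(x)-1$. If $w\le v_j/2$, then $\max\{w,0\}\le v_j-e_j/2$. Otherwise, suppose that the block inherits record $x$. A member who matches $x$ wins upon success with probability at least $R_{j+1}(x)$. By Lemma~\ref{lma:basic}(c), each member succeeds at $x$ or above with probability at least $\gamma v_j^\alpha$. Hence
\[
1+w\le(1+v_j)\exp(-\gamma\ell v_j^\alpha),
\]
which gives $w\le v_j-\gamma\min\{1,\ell v_j^\alpha\}$. This proves~\eqref{eqn:drop}. Summing over the blocks yields
\[
P(Y\ge y)\le C\textstyle\sum_je_j\le Cv_0\le Cu.
\]
\end{proof}

The Markov requirement is no restriction for the simultaneous contest, or for the fully sequential contest (see Lemma~\ref{lma:sequential}). We make no claim about the existence of Markov equilibria for general schedules. The case $\alpha<1$ is covered by Theorem~\ref{thrm:heavy}.

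{\bf Key insights:} Under a fixed schedule, a player who equals the record is treated in the same way as the player who set it. Whenever a high effort is profitable, other players are ready to copy it, and this uses up its margin. The margin available within $u$ of $\bar x$ is $O(u)$, and it limits the total probability of reaching that range, regardless of the number of players.

\subsection{Adaptive Policy Analysis}
The proof of Theorem~\ref{thrm:fixed} suggests treating the player who sets a record differently from a player who copies it.

\begin{definition}
A \emph{blind-finish rule} consists of an integer $2\le T<n$ and, for each $k>T$ and record $y$, a set $M_k(y)\subset(y,\infty)$ of eligible efforts with finitely many points in $[0,\bar x]$.

Players $n,\dots,T+1$ move one at a time. The contest starts \emph{armed}. A request by Player $k$ is \emph{valid} if the contest is armed and their effort is in $M_k(y)$, where $y$ is the current record. The contest is permanently disarmed when a player without a valid request succeeds at a positive effort that equals or exceeds the record.

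If the contest is armed and the record is positive when $T$ players remain, they form a single block, the \emph{blind finish}. Otherwise, they move one at a time.
\end{definition}

Our main result is that such a rule attains the benchmark.

\begin{theorem}\label{thrm:main}
Let $\alpha>1$. For all sufficiently large $n$, there is a blind-finish rule with $T\le Cn^{1-1/\alpha}$ that has an equilibrium and satisfies
\[
E[\bar x-Y]\le Cn^{-1/\alpha}
\]
in every equilibrium. By Proposition~\ref{prop:benchmark}, this is optimal up to the constant.
\end{theorem}

{\bf Key insights:} The rule posts a standard just below $\bar x$ and lowers it gradually until someone meets it. To see why players want to meet it, take $\alpha=2$ and a standard $\bar x-u$. A record that faces $T$ players in sequence has margin $O(1/T)$. The same record facing $T$ players at once has margin at least of order $\sqrt{u/T}$, because each challenger now fears all of the others, rather than only those who come later. The player who meets the standard receives the larger margin. A player who copies it before the finish cancels the blind finish and receives the smaller margin, so few types try. The gap is wide enough once $T$ is a large multiple of $1/u$. A fraction of order $u^2$ of the types then takes up the standard, which allows $u$ to be of order $n^{-1/2}$.

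\subsection*{Building the Proof of Theorem~\ref{thrm:main}}
In this subsection and the next, $\alpha>1$ unless stated otherwise. Let
\[
\beta\triangleq1/(\alpha-1),\qquad\text{so that}\qquad\alpha\beta=1+\beta.
\]
We first bound the margin of a record under full disclosure.

\begin{lemma}\label{lma:sequential}
For any $\alpha>0$, the fully sequential contest has an equilibrium, and equilibrium efforts are almost surely determined by the player's position, type, and the record. The probability $Q_k(y)$ that the holder of record $y$ wins when $k\ge1$ players remain is continuous on $[0,\bar x]$, with $Q_k(0)=0$. If $\alpha>1$, then
\[
Q_k(y)\le(1+Ck^{-\beta})B(y).
\]
\end{lemma}
\begin{proof}
We argue by induction for positive records, starting from $Q_0=1$. Facing record $y\in(0,\bar x]$, Player $k+1$ either folds and receives $0$, or chooses $x\in[y,\bar x]$ and receives $U_\theta(x,Q_k(x))$. A maximizer exists by continuity, and the smallest one is a measurable choice. It is almost surely unique by Lemma~\ref{lma:basic}(f). For a type whose maximizer at $y$ is unique, maximizers at nearby records converge to it. By dominated convergence, the probability $a_{k+1}(y)$ of a success at or above $y$ is continuous in $y$. So is $Q_{k+1}=(1-a_{k+1})Q_k$.

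If $y>0$ is below every threshold, Player 1 matches it, so $Q_1(y)\le(y/m_-)^r\le CB(y)$. For larger $y$, $B(y)$ is bounded away from zero. Thus $Q_k\le Q_1\le CB$ on $(0,\bar x]$. At record $0$, Player 1 folds and wins the tie, so $Q_k(0)=0$. Hence $Q_k$ is continuous at $0$ as well, and best responses at record $0$ exist and are almost surely unique.

Now fix $y>0$ and put $v_k=Q_k(y)/B(y)-1$. This sequence is nonincreasing, and $v_1\le C$. While $v_k>0$, Lemma~\ref{lma:basic}(c) gives
\[
v_{k+1}\le v_k-\gamma\min\{v_k,1\}^\alpha.
\]
So $v_k\le1$ after a bounded number of steps. From then on, as long as $v_{k+1}>0$, convexity gives
\[
v_{k+1}^{1-\alpha}-v_k^{1-\alpha}\ge(\alpha-1)v_k^{-\alpha}(v_k-v_{k+1})\ge\gamma.
\]
Therefore $v_k\le Ck^{-\beta}$.
\end{proof}

Under a blind-finish rule, call an attempt \emph{plain} if it is made outside the blind finish and has no valid request. If a plain attempt takes the record, the rest of the contest is fully sequential. A plain attempt by Player $k+1$ therefore has margin at most $Ck^{-\beta}$. By Lemma~\ref{lma:basic}(b), it is made with probability at most $Ck^{-1-\beta}$ after any history. Summing over $k\ge L\ge1$, we obtain, conditionally on any history and for the players still to move,
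\begin{equation}\label{eqn:plain}
P\left(\begin{array}{c}\text{some Player }k>L\\ \text{makes a plain attempt}\end{array}\right)\le CL^{-\beta}.
\end{equation}

The next lemma bounds the margin of a record under a blind finish. It does not require solving the simultaneous game.

\begin{lemma}\label{lma:blind}
There is a constant $T_0$ with the following property. Suppose that the last block has $T\ge T_0$ members and inherits the record $y=\bar x-u$, where $T^{-\beta}\le u\le\bar x/2$. In every equilibrium, the record holder wins with probability at least
\[
\big(1+\gamma(u/T)^{1/\alpha}\big)B(y).
\]
\end{lemma}
\begin{proof}
We use $p_i$ and $G_i$ as in Lemma~\ref{lma:block}. Here $G_i(x)$ is the probability that a success at $x\ge y$ wins, and folding pays $0$. For $x\ge y$, let $h_i(x)\le p_i$ be the probability that $i$ succeeds strictly above $x$. For $i\ne j$ and $x'>x\ge y$,
\begin{equation}\label{eqn:compare}
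G_j(x')\ge\textstyle\prod_l(1-h_l(x))\ge(1-h_i(x))G_i(x).
\end{equation}
Let $v$ be the supremum of the margins over all members and all efforts in $[y,\bar x]$. The margin at $\bar x$ is $0$, so $v\ge0$. By Lemma~\ref{lma:basic}(b), $p_i\le Cv^\alpha$ for all $i$.

\emph{Step 1: $v\le CT^{-1/\alpha}$.} Every optimal attempt wins upon success with probability at least $B(y)$. There is at most one winner, so $B(y)\sum_ip_i\le1$. Hence some member $j$ has $p_j\le C/T$. For large $T$, Lemma~\ref{lma:basic}(c) shows that all of $j$'s margins are at most $\varepsilon\triangleq CT^{-1/\alpha}\le1/2$.

Take $i\ne j$. Letting $x'\downarrow x$ in~\eqref{eqn:compare} gives
\[
(1-h_i(x))G_i(x)\le(1+\varepsilon)B(x),\qquad y\le x<\bar x.
\]
Thus $i$'s margins are at most $4\varepsilon$ on $H=\{x\in[y,\bar x]:h_i(x)\le\varepsilon\}$. Since $h_i$ is nonincreasing and right-continuous, $H=[z,\bar x]$ for some $z$. The probability that $i$ succeeds in $H$ is $p_i$ if $z=y$, and is $h_i(z-)\ge\varepsilon$ if $z>y$. By Lemma~\ref{lma:basic}(b), this probability is at most $C\varepsilon^\alpha$, which is less than $\varepsilon$ for large $T$. So $z=y$, and $v\le4\varepsilon$.

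\emph{Step 2: $v\ge\gamma(u/T)^{1/\alpha}$.} For any member $i$,
\[
(1+v)B(y)\ge G_i(y)\ge1-CTv^\alpha.
\]
Lemma~\ref{lma:basic}(e) then gives $v+CTv^\alpha\ge\gamma u$. Hence $v\ge\gamma\min\{u,(u/T)^{1/\alpha}\}$. The second term is the smaller one because $u\ge T^{-\beta}$.

\emph{Step 3: every optimal attempt has margin at least $\gamma v$.} Some member $i$ has margin at least $3v/4$ at some $x<\bar x$. By Step 1 and $\alpha>1$, for large $T$ we have
\[
(1-p_i)(1+3v/4)>1+v/2.
\]
By~\eqref{eqn:compare}, every other member has margin at least $v/2$ slightly above $x$. Now let type $\theta$ of any member have an optimal attempt with margin $w$. If $d(\theta)\le\gamma v$, this type can earn at least $\gamma v$ by Lemma~\ref{lma:basic}(d), and the same lemma gives $w\ge\gamma v$. Otherwise, $w\ge\gamma d(\theta)\ge\gamma v$ by Lemma~\ref{lma:basic}(a).

\emph{Step 4: the record holder.} Since $v>0$, some $p_j$ is positive. By Lemma~\ref{lma:block}(a) and Step 3, some member $i$ satisfies $\prod_{j\ne i}(1-p_j)\ge(1+\gamma v)B(y)$. The record holder therefore wins with probability
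\[
\textstyle\prod_j(1-p_j)\ge(1-Cv^\alpha)(1+\gamma v)B(y).
\]
By Step 1, this is at least $(1+\gamma v/2)B(y)$ for large $T$. Step 2 completes the proof.
\end{proof}

We can now compare the two margins.

\begin{lemma}\label{lma:incentive}
Every blind-finish rule has an equilibrium. Moreover, there is a constant $A\ge1$ such that the following holds in every equilibrium of every such rule. Suppose that the contest is armed and Player $k>T$ has an eligible effort $x=\bar x-u$, where
\[
AT^{-\beta}\le u\le\bar x/2
\]
and no set $M_j(x)$ meets $[0,\bar x]$. Then, with probability at least $\gamma u/T$, Player $k$ makes a valid request and succeeds.
\end{lemma}
\begin{proof}
We construct an equilibrium by backward induction. If the record exceeds $\bar x$, everyone folds. Where the rest of the contest is fully sequential, we use Lemma~\ref{lma:sequential}. Only finitely many records in $[0,\bar x]$ can occur while the contest is armed. For each positive one, we select an equilibrium of the blind finish, which exists by the Appendix.

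In any earlier armed state, folding pays $0$. Indeed, if the record stays at $0$, there is no blind finish and Player 1 wins the tie. Folding and the plain attempts at or above the record form a compact set of actions on which utility is continuous, by Lemma~\ref{lma:sequential}. There are finitely many attempts with a valid request, and all other actions are worse than folding. So a best response exists and can be chosen measurably.

For the second claim, put $w=(u/T)^{1/\alpha}$. Then
\begin{equation}\label{eqn:gap}
w\ge A^{1/\alpha}T^{-\beta}.
\end{equation}
For large $A$, the assumption on $u$ also forces $T\ge T_0$ and $w\le1$. Suppose that Player $k$ succeeds at $x$ with a request. Before the finish, this record can be taken only by a plain attempt. By~\eqref{eqn:plain} and Lemma~\ref{lma:blind}, the margin of Player $k$'s attempt is at least
\[
(1-CT^{-\beta})(1+\gamma w)-1.
\]
By~\eqref{eqn:gap}, this is at least $\gamma w/2$ when $A$ is large.

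By Lemma~\ref{lma:basic}(d), every type with $d(\theta)\le\gamma w$ earns at least $\gamma w$ from this attempt. Folding and plain attempts pay at most $CT^{-\beta}$. These constants do not depend on $A$, so~\eqref{eqn:gap} makes the first utility strictly larger when $A$ is large. All such types therefore make a valid request, at $x$ or at another eligible effort. They have probability at least $\gamma w^\alpha=\gamma u/T$, and each succeeds with probability at least $s$.
\end{proof}

\subsection{Theorem~\ref{thrm:main} Proof}
\begin{proof}
Let $T=\lceil A^{\alpha-1}n^{1-1/\alpha}\rceil$, so that $AT^{-\beta}\le n^{-1/\alpha}$. Define
\[
u_j=2^jn^{-1/\alpha},\qquad n_j=\lfloor2^{-j/2}n/8\rfloor,\qquad 0\le j\le J,
\]
where $J$ is the largest integer with $u_J\le\bar x/2$. We have $\sum_jn_j\le n/2$. For large $n$, we also have $J\ge0$, $T\le n/2$, and $n_j\ge2^{-j/2}n/16$ for all $j\le J$.

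Divide the earliest players into consecutive stages $0,\dots,J$, with $n_j$ players in stage $j$. For Player $k$ in stage $j$, let $M_k(0)=\{\bar x-u_j\}$. Let all other eligible sets be empty. This rule has an equilibrium by Lemma~\ref{lma:incentive}.

Consider any equilibrium. While the contest is armed with record $0$, each player in stage $j$ succeeds at $\bar x-u_j$ with probability at least $\gamma u_j/T\ge\gamma2^j/n$. So the contest is still armed with record $0$ after stage $j$ with probability at most $\exp(-\gamma2^{j/2})$. If this event does not occur and no Player $k>n/2$ makes a plain attempt, then $Y\ge\bar x-u_j$. By~\eqref{eqn:plain},
\[
P(\bar x-Y>u_j)\le\exp(-\gamma2^{j/2})+Cn^{-\beta}.
\]
Since $u_{j+1}=2u_j$ and $\bar x<4u_J$, integrating the tail gives
\begin{align*}
E[\bar x-Y]&\le u_0+3\sum_{j=0}^Ju_jP(\bar x-Y>u_j)\\
&\le n^{-1/\alpha}\Big(1+3\sum_{j\ge0}2^je^{-\gamma2^{j/2}}\Big)+Cn^{-\beta}.
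\end{align*}
The series converges and $\beta>1/\alpha$, which proves the theorem.
\end{proof}

\section{The Role of the Type Distribution}\label{sec:distribution}
The rule above uses the value of $\bar x$, and its analysis uses $\alpha>1$. We now show that the organizer need not know $\bar x$, and that the range of $\alpha$ cannot be extended below $1$.

\subsection{Unknown Distribution}
For $\Delta>0$, the \emph{$(\Delta,T)$-rule} is the blind-finish rule in which $M_k(y)$ consists of the multiples of $\Delta$ that are at least $y+2\Delta$. In words, a record qualifies for a blind finish if it, and every record before it, is a round number that improved on the previous record by at least two steps.

\begin{theorem}\label{thrm:free}
Let $\alpha>1$ and $\beta=1/(\alpha-1)$. Suppose that $\Delta=\Delta_n$ and $T=T_n$ satisfy
\[
\Delta\to0,\qquad\Delta T^\beta\to\infty,\qquad\frac{n\Delta}{T\log n}\to\infty.
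\]
For all sufficiently large $n$, the $(\Delta,T)$-rule has an equilibrium, and every equilibrium satisfies $E[\bar x-Y]\le4\Delta$.
\end{theorem}

{\bf Key insights:} Take $T=\lceil\sqrt n\rceil$. With $\Delta=1/\log n$, a single sequence of rules makes the shortfall vanish for every $r$, every rectangle, and every $\mu$ with $\alpha>1$. With $\Delta=n^{-1/2}\log^2n$, the shortfall is within a factor $O(\log^2n)$ of optimal whenever $\alpha=2$. The players locate the top of the range themselves, because a record that leaves room for another qualifying improvement will almost certainly be beaten.

\begin{proof}
Existence follows from Lemma~\ref{lma:incentive}. The hypotheses imply $T=o(n)$ and $n^{-\beta}=o(\Delta)$. Let $x^*$ be the multiple of $\Delta$ in $(\bar x-2\Delta,\bar x-\Delta]$. No set $M_j(x^*)$ meets $[0,\bar x]$. Call an effort or record \emph{low} if it is at most $x^*-2\Delta$.

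At a low record, $x^*$ is eligible. So for large $n$, while the contest is armed with a low record, Lemma~\ref{lma:incentive} shows that each Player $k>T$ succeeds with a valid request with probability at least $\rho\triangleq\gamma\Delta/T$. Note that $\rho n/\log n\to\infty$.

Suppose that Player $k>n/2$ succeeds at a low effort $x$ with a valid request. As long as this player holds the record, the contest remains armed. Their probability of winning is thus at most
\[
(1-\rho)^{k-1-T}\le e^{-\rho n/4}.
\]
On the other hand, $B(x)\ge B(2\Delta)\ge\gamma n^{-\beta r}$. For large $n$, the attempt has negative margin and is not made.

Every valid request by a Player $k>n/2$ is therefore at an effort of at least $x^*-\Delta>\bar x-3\Delta$. The initial record $0$ is low, so~\eqref{eqn:plain} gives
\[
P(\bar x-Y>3\Delta)\le e^{-\rho n/2}+Cn^{-\beta}=o(\Delta).
\]
Hence $E[\bar x-Y]\le3\Delta+o(\Delta)$.
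\end{proof}

\subsection{Many Players Near the Best Type}
\begin{theorem}\label{thrm:heavy}
Let $\alpha<1$. For every $n$, every policy, and every equilibrium,
\[
P(Y\ge\bar x-u)\le Cu^\alpha\qquad\text{for all }u>0.
\]
In particular, $E[\bar x-Y]\ge\gamma$.
\end{theorem}
\begin{proof}
Let $u_0$ be a small constant. Consider any history at which the last block inherits a record $y\in[\bar x-u_0,\bar x]$, and define $p_i$ as in Lemma~\ref{lma:block}. By Lemma~\ref{lma:basic}(b) and (e), $p_i\le Cu_0^\alpha$. We claim that $\prod_j(1-p_j)\le B(y)$.

If not, member $i$ has margin greater than $p_i$ from matching $y$, because
\[
G_i(y)>B(y)/(1-p_i)\ge(1+p_i)B(y).
\]
Lemma~\ref{lma:basic}(c) gives $p_i>0$ and $p_i\ge\gamma p_i^\alpha$. Since $\alpha<1$, this bounds $p_i$ below by a positive constant that does not depend on $u_0$. For small $u_0$, this is a contradiction.

It follows that outside the last block, every attempt in $[\bar x-u_0,\bar x]$ has margin at most $0$. By Lemma~\ref{lma:basic}(b), almost surely none is made. For the last block and $u\le u_0$, we apply Lemma~\ref{lma:block}(b) at the level $\bar x-u$ with $v=Cu$. This gives $P(Y\ge\bar x-u)\le Cu+Cu^\alpha\le Cu^\alpha$. Increasing $C$ covers $u>u_0$.
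\end{proof}

{\bf Key insights:} A record holder faces one more rival than a member of the last block does. When margins have order $v$, this extra rival costs the holder order $v^\alpha$. For $\alpha>1$, the cost is negligible and the holder keeps a positive margin. For $\alpha<1$, it exceeds the whole margin.

\subsection{Examples}
Let $r=1$, and let types lie in $[5,10]\times[1,2]$. Then $\bar x=5$ and $B(x)=x/(10-x)$. The uniform distribution has $\alpha=2$. The expected winning effort stays bounded away from $5$ in both the sequential and the simultaneous contest, while the rule of Theorem~\ref{thrm:main} gives $5-\Theta(n^{-1/2})$. More generally, the density proportional to $d(\theta)^{\alpha-2}$ satisfies~\eqref{eqn:tail} for any $\alpha>0$, so each case in Table~\ref{table:summary} occurs.

\begin{table}[h]
\centering
\small
\begin{tabular}{c|c|c}
\hline
\textbf{Case} & \textbf{Fixed schedule} & \textbf{Best policy}\\
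\hline
$\alpha<1$ & $\Theta(1)$ & $\Theta(1)$\\
$\alpha=1$ & $\Theta(1)$ & not determined\\
$\alpha>1$ & $\Theta(1)$ & $\Theta(n^{-1/\alpha})$\\
\hline
\end{tabular}
\caption{Order of the shortfall. For $\alpha\ge1$, the entries for fixed schedules refer to Markov equilibria.}\label{table:summary}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We studied a sequential contest with failures among many players with private abilities and failure costs. With a fixed disclosure schedule and Markov play, adding players does not bring the winning effort to the best type's threshold. When $\alpha>1$, a blind finish that depends on how the record was set does so in every equilibrium, at the optimal rate. When $\alpha<1$, no choice of disclosure times does so. Open questions include adaptive policies at $\alpha=1$, the best constant in Theorem~\ref{thrm:main}, and whether private or partial disclosure of results helps when $\alpha<1$.

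\section{Appendix}
\subsection{Existence of an Equilibrium in the Blind Finish}
Let $T\ge2$ players move simultaneously, facing a record $y>0$. If $y\ge\bar x$, it is an equilibrium for everyone to fold. For $y<\bar x$, we take a limit of games with finitely many actions, a standard approach for auctions (see, e.g.,~\cite{Athey2001}).

Let $h=(\bar x-y)/N$ and $X_N=\{y,y+h,\dots,\bar x\}$. For a nonnegative vector $\pi=(\pi_x)_{x\in X_N}$ with sum at most $1$, define
\[
G^\pi(x)=\Big(1-\sum_{z\ge x}\pi_z\Big)^{T-1}.
\]
Let each type choose between folding, which pays $0$, and the efforts $x\in X_N$, which pay $U_\theta(x,G^\pi(x))$. Let $\Phi(\pi)_x$ be the resulting probability of a success at $x$. Best responses are almost surely unique by Lemma~\ref{lma:basic}(f), so $\Phi$ is continuous by dominated convergence. Brouwer's theorem gives a fixed point $\pi$. Write $G_N=G^\pi$, and let $\sigma_N$ be the corresponding best response. Only $\theta^*$ can attempt $\bar x$, so $G_N(\bar x)=1$.

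Take $x\in X_N$ with $x<\bar x$, and write $q=G_N(x)$ and $q'=G_N(x+h)\ge q$. If $\pi_x=0$, then $q'=q$. Otherwise, $x$ is optimal for some type $\theta$, and
\begin{align*}
s(q'-q)&\le U_\theta(x,q')-U_\theta(x,q)\\
&\le U_\theta(x,q')-U_\theta(x+h,q')\\
&\le(1+c_+)rh/m_-.
\end{align*}
The linear interpolations of the $G_N$ are thus uniformly Lipschitz. Along a subsequence, they converge uniformly to a continuous function $G$ with $G(\bar x)=1$.

Let $\sigma$ be the almost surely unique best response on $\{0\}\cup[y,\bar x]$ when a success at $x\ge y$ wins with probability $G(x)$. Utilities converge uniformly and the grids become dense, so $\sigma_N\to\sigma$ almost surely along the subsequence. Let $\nu_N$ and $\nu$ be the distributions of successful efforts in $[y,\bar x]$ under $\sigma_N$ and $\sigma$. Since $0$ is isolated from $[y,\bar x]$, we have $\nu_N\to\nu$ weakly. The fixed point property also gives
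\[
\nu_N([x,\bar x])\to1-G(x)^{1/(T-1)},\qquad y\le x\le\bar x.
\]
The limit is continuous and vanishes at $\bar x$. Hence $\nu$ has no atoms and has these tail probabilities. When the other $T-1$ players use $\sigma$, ties among them and any given effort have probability zero, and a success at $x\in[y,\bar x]$ wins with probability exactly $G(x)$. Therefore $\sigma$ is a symmetric equilibrium.

\end{document}
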